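\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}

\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\ii{\mathbf{i}}
\newcommand\cG{\mathcal{G}}
\newcommand\cI{\mathcal{I}}
\newcommand\cJ{\mathcal{J}}
\newcommand\one{\mathbf{1}}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\title{Partial Correlations and Conditional Independence\\ in the Multivariate Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amblard and Coeurjolly estimated the correlation matrix of a $p$-variate fractional Brownian motion and suggested reading the network of its components from the zeros of the inverse matrix. We study how far this step can go, for nondegenerate models. If the Hurst exponents are pairwise distinct, the conditional independence graph of the regularly sampled process is a disjoint union of cliques, whatever the other parameters. For continuous observation on the whole line and almost every vector of exponents, the partial correlation graph and the conditional independence graph cannot both be sparse unless the correlation matrix is sparse. Finally, among models with exponents at most $b<1$, the largest conditional information rate between two sampled components with zero partial correlation is $p\log(\pi b/\sin\pi b)+O_b(\log p)$. The examples that attain it are time reversible and ill conditioned.
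\end{abstract}

\section{Introduction, main results}

Signals recorded at the nodes of a network, such as regions of the brain or financial assets, are usually correlated with many other signals. A graphical model separates direct links from indirect ones: two nodes are left unconnected when their signals are independent given all the others. When the signals are scale invariant, each with its own exponent, a natural model is the multivariate fractional Brownian motion (mfBm) \cite{ACLP10,DP11}.

With this application in mind, Amblard and Coeurjolly \cite{AC11} built estimators of all the parameters of a sampled mfBm. Their last experiment concerns 100 components coupled along a sparse graph. They invert the estimated correlation matrix $\rho$ of the vector $x(1)$, and suggest that the resulting partial correlations could reveal the links between the components. A zero of $\rho^{-1}$ does express conditional independence at one instant. We ask whether this can be improved into a statement about the processes, exactly or approximately.

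For stationary series, conditional independence is read from the inverse spectral density \cite{Dahl00}; a continuous time theory is given in \cite{FS24}. Long memory is no obstacle in itself, since componentwise fractional integration leaves the graph of an ARMA process unchanged (see for example \cite{Tugn26}). Sampling, on the other hand, is known to hide dynamic relations \cite{GL18} and to distort Granger causality \cite{BS17}. For the mfBm, the coherence in continuous time is constant in frequency \cite{ACLP10}, and \cite{BYZ25} shows that unequal exponents can make the other components useful for forecasting. To our knowledge, the conditional independence relations of the sampled mfBm have not been determined, nor has the error made by replacing them with partial correlations. We obtain three results, all for nondegenerate models.

The first is a lower bound on the graph, and it is the largest possible. If the exponents are pairwise distinct, two sampled components are conditionally independent given some others only when the components involved split into two independent groups that separate them. Hence a connected graph is complete. It is no surprise that sampling creates edges for generic parameters. But sparse models are not generic, and here there is no exceptional parameter: distinct exponents rule out every connected incomplete graph.

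One may then hope that partial correlations describe the process before sampling. The second result limits this hope. For almost every vector of exponents, the number of correlated pairs is at most the number of edges of the partial correlation graph plus twice that of the continuous time graph. The factor two is not needed for time reversible models.

The third result measures the error. We bound the difference between the conditional information of two sampled components and its value at one instant by an explicit function of the exponents, plus $O(\log p)$. For all distinct exponents in $(0,b]$, $b<1$, examples attain this bound in both directions up to $O_b(\log p)$. In the worst case a zero partial correlation hides $p\log(\pi b/\sin\pi b)+O_b(\log p)$ nats per sample.

These are properties of the model, so better estimators of $\rho$ cannot remove them. Section~\ref{facts:sec} defines the graphs and the measures of information. Sections~\ref{edges:sec} and~\ref{info:sec} state the results, and Section~\ref{ex:sec} illustrates them. All proofs are gathered in Section~\ref{proofs:sec}.

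\section{Multivariate fBm, graphs}
\label{facts:sec}

\subsection{Spectral description of the mfBm}

An mfBm with exponents $H=(H_1,\ldots,H_p)\in(0,1)^p$ is a centered Gaussian process with covariance
\begin{equation}
\E[x_i(t)x_j(t')]=\int_\R (e^{2\pi\ii t\xi}-1)(e^{-2\pi\ii t'\xi}-1)\,
\frac{G_{ij}1_{\xi>0}+\overline{G}_{ij}1_{\xi<0}}{|\xi|^{1+H_i+H_j}}\dd\xi ,
\label{cov:eq}
\end{equation}
where $G$ is an arbitrary positive semidefinite Hermitian matrix (\cite{DP11}; see \cite[Theorem~7]{ACLP10}, with frequencies rescaled by $2\pi$). The real part of $G$ carries the correlations $\rho_{ij}$, and its imaginary part carries the asymmetry parameters $\eta_{ij}$ of \cite{AC11}. The process is time reversible exactly when $G$ is real. We call it \emph{nondegenerate} if $G$ is positive definite, that is, in the interior of the parameter set.

Write $\circ$ for the entrywise product of matrices and $\zeta(1+s,\nu)=\sum_{k\ge0}(\nu+k)^{-1-s}$ for the Hurwitz zeta function. With $s=H_i+H_j$, set
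\[
W_{ij}=\int_0^\infty \frac{4\sin^2(\pi\xi)}{\xi^{1+s}}\dd\xi=\frac{\pi(2\pi)^s}{\Gamma(1+s)\sin(\pi s/2)},
\qquad (Z_\nu)_{ij}=\zeta(1+s,\nu).
\]
By (\ref{cov:eq}), the vector $x(1)$ has covariance $R$, and the increments $x(t+1)-x(t)$, $t\in\Z$, have spectral density $4\sin^2(\pi\nu)F(\nu)$ on $(0,1)$, where
\begin{equation}
R=(G+\overline G)\circ W,\qquad F(\nu)=G\circ Z_\nu+\overline G\circ Z_{1-\nu}.
\label{RF:eq}
\end{equation}
Both matrices are positive definite when $G$ is.

\subsection{Graphs and conditional information}

The \emph{dependence graph} joins $i$ and $j$ when $G_{ij}\ne0$, that is, when $x_i$ and $x_j$ are not independent. It contains the \emph{correlation graph} $\cG_\rho$, which joins them when $\rho_{ij}\ne0$. For a set of times $T$, the graph $\cG_T$ omits the edge $ij$ when $(x_i(t))_{t\in T}$ and $(x_j(t))_{t\in T}$ are independent given the other components on $T$. We write $\cG_1$ for $T=\{1\}$; this is the partial correlation graph of \cite{AC11}. We have
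\[
ij\notin\cG_1\Leftrightarrow (R^{-1})_{ij}=0,\quad
ij\notin\cG_\Z\Leftrightarrow (F(\nu)^{-1})_{ij}=0\ \mbox{a.e.},\quad
ij\notin\cG_\R\Leftrightarrow (G^{-1})_{ij}=0 .
\]
The last two statements are the usual spectral criterion \cite{Dahl00,FS24}: regression on whole trajectories acts frequency by frequency. On $\R$, this uses the fact that the functions $e^{2\pi\ii t\xi}-1$ span a dense subspace of $L^2(|\xi|^{-1-2H_k}\mathrm{d}\xi)$. To condition on fewer components, one applies the criterion to a principal submatrix.

For a positive definite matrix $M$, let
\[
D(M)=-\frac12\log\Big(1-\frac{|(M^{-1})_{12}|^2}{(M^{-1})_{11}(M^{-1})_{22}}\Big),
\qquad\mbox{and put}\quad \cJ=D(R),\quad \cI=\int_0^1D(F(\nu))\dd\nu .
\]
Then $\cJ$ is the mutual information of $x_1(1)$ and $x_2(1)$ given $x_3(1),\ldots,x_p(1)$. The integral $\cI$ is the classical spectral expression \cite{Pins64} for the information rate between the sampled components $1$ and $2$ after regression on the others, and we take it as the definition of this rate. Thus $\cJ=0$ if and only if $12\notin\cG_1$, and $\cI=0$ if and only if $12\notin\cG_\Z$.

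By self-similarity, none of these objects depends on the sampling step. Applying a nonzero finite filter to each component changes neither $\cG_\Z$ nor $\cI$.

\section{Lower bounds on the graphs}
\label{edges:sec}

\subsection{The sampled process}

\begin{prop}\label{rigid:prop}
Consider a nondegenerate mfBm with pairwise distinct exponents. Let $i\ne j$ and let $S$ be a set of other indices. The sequences $(x_i(t))_{t\in\Z}$ and $(x_j(t))_{t\in\Z}$ are independent given $(x_k(t))_{k\in S,t\in\Z}$ if and only if the dependence graph has no path from $i$ to $j$ inside $S\cup\{i,j\}$.

In particular, $\cG_\Z$ is the union of the complete graphs on the connected components of the dependence graph.
\end{prop}

When such a path exists, conditional independence also fails for the observations at times $1,\ldots,n$, for all large $n$. Otherwise we could center the windows of increments at the origin and pass to the limit by martingale convergence.

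The exponents need not be generic. They may for instance be equally spaced, in which case many of the sums $H_i+H_j$ coincide. Section~\ref{ties:ssec} shows that the result fails as soon as exponents may occur twice.

The method of \cite{AC11} uses the vector space $\mathcal A_{\ell,q}$ of real filters $(a_0,\ldots,a_\ell)$ with $q\ge1$ vanishing moments. The filtered process has lag zero covariance
\begin{equation}
R^a_{ij}=R_{ij}\,\pi^a(H_i+H_j),\qquad \pi^a(s)=-\frac12\sum_{k,l}a_ka_l|k-l|^s ,
\label{filter:eq}
\end{equation}
and $R$ corresponds to the filter $(1,-1)$. The zeros of $R^{-1}$ depend on this particular choice.

\begin{cor}\label{filter:cor}
Under the assumptions of Proposition~\ref{rigid:prop}, let $\cG_\rho$ be connected and $\ell\ge p(p+1)/2+q-1$. Then $(R^a)^{-1}$ has no zero entry for almost every $a\in\mathcal A_{\ell,q}$.
\end{cor}

\subsection{The continuous time process}

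Any graph can be obtained as $\cG_\R$, by choosing $G^{-1}$. The obstruction now lies in the relation between $\cG_\R$ and $\cG_1$. We write $|\cG|$ for the number of edges of $\cG$.

\begin{prop}\label{count:prop}
For Lebesgue almost every $H\in(0,1)^p$, every nondegenerate mfBm with exponents $H$ satisfies
\[
|\cG_1|+2|\cG_\R|\ \ge\ |\cG_\rho| ,
\]
and every time reversible one satisfies $|\cG_1|+|\cG_\R|\ge|\cG_\rho|$.
\end{prop}

The exceptional set does not depend on $G$. Some exceptions are necessary, because $\cG_1=\cG_\Z=\cG_\R$ when $G$ is real and all the exponents are equal. The second inequality is sharp up to an additive term $p-1$. Indeed, if $G^{-1}$ is tridiagonal with negative entries next to the diagonal, then $G$ has positive entries, so that $\cG_\rho$ is complete while $|\cG_\R|=p-1$.

\section{Analysis of the error}
\label{info:sec}

The preceding results do not say how strong the missing links are. To measure them, let $\psi(t)=\sin(\pi t/2)/(\pi t/2)$, with $\psi(0)=1$, and define
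\[
\Lambda_i=\sum_{k=1}^p\log\frac{\psi(H_i-H_k)}{\psi(H_i+H_k)},\qquad
\delta=\log\frac{H_1+H_2}{|H_1-H_2|}\in(0,\infty],\qquad
B(H)=\min(\Lambda_1,\Lambda_2,\delta).
\]
The function $\psi$ is even, and positive and decreasing on $[0,2)$. If the exponents are at most $b<1$, each term of $\Lambda_i$ therefore lies in $[0,\log\kappa]$, where
\[
\kappa=\frac1{\psi(2b)}=\frac{\pi b}{\sin\pi b}.
\]

\begin{prop}\label{gap:prop}
There is an absolute constant $C$ such that the following holds for all $p\ge3$, $b\in(0,1)$ and $H\in(0,b]^p$.\\
$(i)$ Every nondegenerate mfBm with exponents $H$ satisfies
\[
|\cI-\cJ|\le B(H)+C\log p .
\]
$(ii)$ If the exponents are pairwise distinct, some nondegenerate time reversible mfBm with exponents $H$ satisfies
\[
\cJ=0,\qquad \cI\ge B(H)-2\log\kappa-C\log p .
\]
$(iii)$ If the exponents are pairwise distinct, another such mfBm satisfies
\[
\cI\le 1/p,\qquad \cJ\ge B(H)-2\log\kappa-C\log p .
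\]
\end{prop}

We have $B(H)\le p\log\kappa$, and $B(H)\to p\log\kappa$ when $H\to(b,\ldots,b)$. This gives the worst case, with its exact leading constant.

\begin{cor}\label{sup:cor}
Fix $b\in(0,1)$. Over all nondegenerate mfBm with $p\ge3$ components and exponents at most $b$, each of the three quantities
\[
\sup|\cI-\cJ|,\qquad \sup\{\cI:\cJ=0\},\qquad \sup\{\cJ:\cI\le1/p\}
\]
equals $p\log\dfrac{\pi b}{\sin\pi b}+O_b(\log p)$.
\end{cor}

Thus partial correlations can miss a link of strength proportional to $p$, and can report one where there is almost none. Such large errors require two things. First, $H_1$ and $H_2$ must be equal or exponentially close, because of the term $\delta$. The other exponents may be spread out, since $\Lambda_i$ is of order $p$ whenever they all stay in a compact subset of $(0,1)$. Second, $G$ must be ill conditioned: by (\ref{RF:eq}) and (\ref{compare:eq}) below, $\cI$ and $\cJ$ are at most half the logarithm of its condition number. When $B(H)=O(\log p)$, the proposition guarantees only the upper bound $O(\log p)$, and we do not claim that this order is attained.

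\section{Examples}
\label{ex:sec}

\subsection{Repeated exponents}
\label{ties:ssec}

Take distinct $h_0,\ldots,h_r\in(0,1)$. For $k=1,\ldots,r$, let $(u_k,v_k)$ be independent nondegenerate reversible bivariate mfBm with exponents $(h_{k-1},h_k)$ and nonzero correlation. Put $y_0=0$, $y_k=v_k$ and $z_{k-1}=u_k+y_{k-1}$. Only components with equal exponents are added, so $(z_0,y_1,z_1,\ldots,z_{r-1},y_r)$ is a nondegenerate mfBm of dimension $2r$. No exponent occurs more than twice.

The Hermitian form of $F(\nu)^{-1}$ is $\sum_k q_k(z_{k-1}-y_{k-1},y_k)$, where $q_k$ is the corresponding form of the $k$th pair and has nonzero coefficients. Hence $\cG_\Z$ consists of the edge $z_0y_1$ and the triangles $\{z_{k-1},y_{k-1},y_k\}$, $2\le k\le r$. This graph is connected and has degrees at most four.

\subsection{The high dimensional example revisited}

Consider, as in \cite[Section~5.2]{AC11}, $p=100$ components with a sparse partial correlation graph. To fix ideas, suppose that $\cG_1$ is connected with at most 400 edges, and that the model is nondegenerate. Then $R$ does not split into diagonal blocks, so the dependence graph is connected. If the exponents are distinct, $\cG_\Z$ has all 4950 edges. If all the correlations are nonzero and $H$ avoids the null set of Proposition~\ref{count:prop}, then $\cG_\R$ has at least 2275 edges, and at least 4550 in the reversible case.

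\section{Proofs}
\label{proofs:sec}

\subsection{Proof of Proposition~\ref{rigid:prop} and Corollary~\ref{filter:cor}}

We first show that the zeta functions in $F$ can be treated as indeterminates, and then that the resulting symbolic determinant is irreducible. The first lemma uses a monodromy argument of the kind that is classical for polylogarithms. Related independence results for integer exponents are in \cite{Boui14}.

\begin{lem}\label{zeta:lem}
Let $\Sigma\subset(0,2)$ be finite. The $2|\Sigma|$ functions $\zeta(1+s,\nu)$ and $\zeta(1+s,1-\nu)$, $s\in\Sigma$, of $\nu\in(0,1)$ are algebraically independent over $\CC$.
\end{lem}

\begin{proof}
The two functions with $s=1$ are meromorphic on $\CC$. Suppose that $\sum_{m\le d}A_m(\zeta(2,1-\nu))\zeta(2,\nu)^m=0$ for some polynomials $A_m$. Dividing by $\zeta(2,\nu)^d$ and letting $\nu\to-k$ gives $A_d(\zeta(2,1+k))=0$ for every integer $k\ge0$. These points are distinct, so $A_d=0$. Hence these two functions are algebraically independent.

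Now let $\Phi\ne0$ be a polynomial relation between all the functions, and put $\Sigma'=\Sigma\setminus\{1\}$. By the first step, we can fix $\nu_0\in(0,1)$ such that substituting $\zeta(2,\nu_0)$ and $\zeta(2,1-\nu_0)$ in $\Phi$ leaves a nonzero polynomial $\Phi_0$ in the remaining variables $(X_s,Y_s)_{s\in\Sigma'}$. Let $d$ be its degree, and let $z$ be the vector of values at $\nu_0$ of the remaining functions. Since $\Phi_0(z)=0$, we have $d\ge1$.

Given a finite set $N\subset\Z$, continue the relation along a loop in $\CC\setminus\Z$, based at $\nu_0$, with winding number one around the points of $N$ and zero around the other integers. The functions with $s=1$ are unchanged. In the other series, the terms singular at a point of $N$ are multiplied by $e^{-2\pi\ii s}$. Therefore
\begin{equation}
\Phi_0\Big(z+\sum_{n\in N}v_n\Big)=0 .
\label{loop:eq}
\end{equation}
Here $v_n$ has the entries $(e^{-2\pi\ii s}-1)|\nu_0-n|^{-1-s}$, $s\in\Sigma'$, in the $X$ coordinates if $n\le0$ and in the $Y$ coordinates if $n\ge1$. Its other entries are zero.

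Take the alternating sum of (\ref{loop:eq}) over the subsets $N$ of $\{n_1,\ldots,n_d\}$. It shows that the $d$th derivative of $\Phi_0$, a constant nonzero $d$-linear form, vanishes at $(v_{n_1},\ldots,v_{n_d})$ whenever $n_1,\ldots,n_d$ are distinct.

Generalized Vandermonde matrices are invertible, and $e^{-2\pi\ii s}\ne1$ on $\Sigma'$. So any $|\Sigma'|$ nonpositive integers together with any $|\Sigma'|$ positive integers index a basis of vectors $v_n$. Choose $d$ disjoint index sets of this kind, one for each argument. By multilinearity the form is zero, a contradiction.
\end{proof}

Induction on a corner variable is a standard way to prove that a Hankel determinant is irreducible; see \cite[Proposition~2.1]{CMRS20}. We need to allow arbitrary coincidences among the sums $H_k+H_l$, and any connected pattern of weights.

\begin{lem}\label{irred:lem}
Let $A$ be a positive definite Hermitian matrix and let $H_1,\ldots,H_p$ be distinct. Put $M_{kl}=A_{kl}X_{H_k+H_l}$, with one indeterminate $X_s$ for each value $s$ of the sum. Let $U$ be a nonempty set of indices that induces a connected subgraph of $\{kl:A_{kl}\ne0\}$. Then the determinant $\Delta_U$ of the principal submatrix $M_U$ is irreducible over $\CC$, and no off-diagonal cofactor of $M_U$ is the zero polynomial.
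\end{lem}

\begin{proof}
For every set $U$, connected or not, $\Delta_U$ is homogeneous of degree $|U|$, with $\Delta_\emptyset=1$. It is nonzero, since its value at $X\equiv1$ is $\det A_U>0$. If $m$ has the largest exponent in $U$, the variable $T=X_{2H_m}$ occurs only in the entry $(m,m)$. So $\Delta_U$ has degree one in $T$, with coefficient $A_{mm}\Delta_{U\setminus m}\ne0$, and $T$ is its variable of largest index. In particular, sets with different largest exponents have nonproportional determinants.

We prove irreducibility by induction on $|U|$, the case $|U|=1$ being clear. Let $U_1,\ldots,U_r$ be the connected components of $U\setminus m$. The $\Delta_{U_k}$ are irreducible and pairwise nonproportional. The polynomials $N_k=M_{m,U_k}\,\mathrm{adj}(M_{U_k})\,M_{U_k,m}$ do not involve $T$, and Schur's formula gives
\[
\Delta_U=A_{mm}T\prod_k\Delta_{U_k}-\sum_kN_k\prod_{l\ne k}\Delta_{U_l},\qquad
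\Delta_{U_k\cup m}=A_{mm}T\Delta_{U_k}-N_k .
\]
Suppose that $\Delta_U$ is reducible. It then has an irreducible factor free of $T$. This factor divides the coefficient of $T$, so we may take it to be $\Delta_{U_1}$. By the first identity $\Delta_{U_1}$ divides $N_1$, and by the second it divides $\Delta_{U_1\cup m}$. If $r\ge2$, this contradicts the induction hypothesis for the connected set $U_1\cup m$. Hence $r=1$, and $\Delta_{U\setminus m}$ is an irreducible factor of $\Delta_U$.

The same argument with the order reversed applies to the index $m'$ with the smallest exponent. Thus $\Delta_U$ has two nonproportional irreducible factors $\Delta_{U\setminus m}$ and $\Delta_{U\setminus m'}$, each of degree $|U|-1$. This forces $|U|=2$. But then
\[
\Delta_U=A_{mm}A_{m'm'}X_{2H_m}X_{2H_{m'}}-|A_{mm'}|^2X_{H_m+H_{m'}}^2,\qquad A_{mm'}\ne0,
\]
is not divisible by $X_{2H_m}$. This contradiction proves irreducibility.

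For $i\ne j$ in $U$, the Desnanot--Jacobi identity reads
\[
\Delta_U\Delta_{U\setminus\{i,j\}}=\Delta_{U\setminus i}\Delta_{U\setminus j}-\mathrm{cof}_{ij}(M_U)\,\mathrm{cof}_{ji}(M_U).
\]
If a cofactor vanished, the irreducible polynomial $\Delta_U$ would divide a product of two nonzero polynomials of smaller degree, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rigid:prop}]
Restrict $G$ and $F$ to $S\cup\{i,j\}$, and let $U$ be the connected component of $i$ in the restricted dependence graph. The matrix $F$ is block diagonal, with $F_U$ as a block. If $j\notin U$, the $(i,j)$ entry of its inverse is zero.

Let $j\in U$. The $(i,j)$ cofactor of the matrix $[G_{kl}X_{H_k+H_l}+\overline G_{kl}Y_{H_k+H_l}]_{k,l\in U}$ is a nonzero polynomial, as we see by setting $Y=0$ and applying Lemma~\ref{irred:lem}. By Lemma~\ref{zeta:lem}, the same cofactor of $F_U(\nu)$ is not identically zero. It is analytic, so its zeros in $(0,1)$ are isolated. The spectral criterion then excludes conditional independence.
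\end{proof}

\begin{proof}[Proof of Corollary~\ref{filter:cor}]
With $r_k=\sum_la_la_{l+k}$ we have $\pi^a(s)=-\sum_{k=1}^\ell r_kk^s$. By the Fej\'er--Riesz theorem, the squared gain of a filter in $\mathcal A_{\ell,q}$ can be $(1-\cos\lambda)^q$ times any positive even trigonometric polynomial of degree at most $\ell-q$. So the vectors $(r_1,\ldots,r_\ell)$ cover a nonempty open subset of the subspace defined by $\sum_kr_kk^{2j}=0$, $1\le j\le q-1$.

Let $\Sigma\subset(0,2)$ be the set of sums $H_i+H_j$. Since $\ell\ge|\Sigma|+q-1$, the vectors $(k^s)_{1\le k\le\ell}$ with $s\in\Sigma\cup\{2j:1\le j\le q-1\}$ are linearly independent. Hence $(\pi^a(s))_{s\in\Sigma}$ covers a nonempty open subset of $\R^\Sigma$. By (\ref{filter:eq}) and Lemma~\ref{irred:lem} with $A=R$, the determinant and all the cofactors of $R^a$ are nonzero polynomials in $a$.
\end{proof}

\subsection{Proof of Proposition~\ref{count:prop}}

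For $i<j$, put
\[
c_{ij}(H)=\frac{W_{ij}^2}{W_{ii}W_{jj}}
=\frac{\Gamma(1+2H_i)\Gamma(1+2H_j)\sin(\pi H_i)\sin(\pi H_j)}{\Gamma(1+H_i+H_j)^2\sin^2(\pi(H_i+H_j)/2)} .
\]
This is the square of the maximal correlation found in \cite{ACLP10}. We claim that, for almost every $H$, these numbers are algebraically independent over $\mathbb Q$.

The $c_{ij}$ are meromorphic on $\CC^p$. Let $\theta\in(0,\infty)^p$ and $\phi(y)=y\log y$. In Stirling's formula the terms linear in $\theta$ cancel, as do the exponential growths of the sines. As $t\to\infty$ we get
\[
\log|c_{ij}((1+\ii)t\theta)|=tL_{ij}(\theta)+O(\log t),\qquad
L_{ij}(\theta)=\phi(2\theta_i)+\phi(2\theta_j)-2\phi(\theta_i+\theta_j).
\]
The functions $L_{ij}$ are linearly independent, because $\partial_i\partial_j$ annihilates all of them except $L_{ij}$. Take a nonzero polynomial in the $c_{ij}$, with monomials $\prod c_{ij}^{m_{ij}}$. By analyticity we can choose $\theta$ so that the numbers $\sum m_{ij}L_{ij}(\theta)$ are distinct. One monomial then dominates as $t\to\infty$. The polynomial is thus a nonzero meromorphic function of $H$. It is analytic near $(0,1)^p$, so it vanishes only on a null subset of this cube. There are countably many polynomials over $\mathbb Q$, and the claim follows.

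Fix such an $H$ and any positive definite $G$. Rescale $R^{-1}$ and $G^{-1}$ by positive diagonal matrices, on both sides, so that their diagonal entries equal one. Let $\mathbb K$ be the field generated by the real and imaginary parts of the resulting entries. It has at most $|\cG_1|+2|\cG_\R|$ generators over $\mathbb Q$, and at most $|\cG_1|+|\cG_\R|$ if $G$ is real. Inverting the two rescaled matrices shows that
\[
\rho_{ij}^2=\frac{R_{ij}^2}{R_{ii}R_{jj}}\in\mathbb K,\qquad
g_{ij}:=\frac{(\mathrm{Re}\,G_{ij})^2}{G_{ii}G_{jj}}\in\mathbb K ,
\]
since these ratios are unaffected by the rescaling. By (\ref{RF:eq}), $\rho_{ij}^2=c_{ij}g_{ij}$. Hence $c_{ij}\in\mathbb K$ whenever $\rho_{ij}\ne0$. The transcendence degree of $\mathbb K$ is therefore at least $|\cG_\rho|$, and it is at most the number of generators. \qed

\subsection{Proof of Proposition~\ref{gap:prop}}

We replace $F$ and $R$ by expressions involving two Cauchy matrices, at the cost of powers of $p$. The upper bound and the examples then follow from exact formulas. Below, $C$ denotes absolute constants, and inequalities between matrices are inequalities between Hermitian forms. By the Schur product theorem, they are preserved by entrywise multiplication with a positive semidefinite matrix.

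Let $S=\{3,\ldots,p\}$ and $S'=S\cup\{2\}$. For a positive definite $M$ and $U\in\{S,S'\}$, set
\[
V_U(M)=\min\{c^*Mc:\ c_1=1,\ c_k=0\mbox{ for }k\notin U\cup\{1\}\}.
\]
Let $M/S$ be the $2\times2$ Schur complement of the block $S$, and $M^\flat$ the upper left $2\times2$ block of $M$. For a positive semidefinite $2\times2$ matrix $A$ with positive diagonal, put $d(A)=1-|A_{12}|^2/(A_{11}A_{22})$. Then
\[
D(M)=\frac12\log\frac{V_S(M)}{V_{S'}(M)}=-\frac12\log d(M/S).
\]
In particular,
\begin{equation}
\alpha\le \frac{V_U(M)}{V_U(M')}\le\alpha'\ \mbox{ for }U=S,S'
\quad\Longrightarrow\quad |D(M)-D(M')|\le\frac12\log\frac{\alpha'}{\alpha}.
\label{compare:eq}
\end{equation}
With $s=H_i+H_j$ and $t>0$, define
\[
(P_t)_{ij}=\int_t^\infty\frac{\mathrm d\xi}{\xi^{1+s}}=\frac{t^{-s}}s,\qquad P=P_1,\qquad
Q_{ij}=\int_0^\infty\frac{\xi^2}{1+\xi^2}\,\frac{\mathrm d\xi}{\xi^{1+s}}=\frac1{s\psi(s)} .
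\]
Like $W$, these are Gram matrices of the functions $\xi^{-H_k}$. They are positive definite when the exponents are distinct.

\begin{lem}\label{sample:lem}
For all $H\in(0,1)^p$ and $\nu\in(0,1)$,
\[
\frac12P_{11p}\le Z_\nu\le\frac{6p}\nu P_\nu,\qquad \frac{Q}{242p^2}\le W\le44\,Q .
\]
\end{lem}

\begin{proof}
Let $g(\xi)=\sum_kc_k\xi^{-H_k}$, $\varphi=|g|^2/\xi$ and $\|g\|_t^2=\int_t^\infty\varphi=c^*P_tc$. We use the Newman type inequality $\|\xi g'\|_t\le2p\|g\|_t$; see \cite{BEZ94} for sharper forms. Here is a short proof. On the span of the $\xi^{-H_k}$ with the norm $\|\cdot\|_t$, the operator $A=-\xi\,\mathrm d/\mathrm d\xi$ has eigenvalues in $(0,1)$, and $\langle(A+A^*)g,g\rangle=|g(t)|^2\ge0$. In an orthonormal basis where $A$ is triangular, its diagonal is real, so
$\|A\|\le\|A\|_{\rm HS}\le\|A+A^*\|_{\rm HS}\le\mathrm{tr}(A+A^*)\le2p$.

By the Cauchy--Schwarz inequality it follows that
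\begin{equation}
\Big|\sum_{k\ge0}\varphi(t+k)-\|g\|_t^2\Big|\le\int_t^\infty|\varphi'|
\le\frac1t\int_t^\infty\big(2|g||\xi g'|+|g|^2\big)\frac{\mathrm d\xi}\xi\le\frac{5p}t\|g\|_t^2 .
\label{quad:eq}
\end{equation}
Now $c^*Z_\nu c=\sum_{k\ge0}\varphi(\nu+k)$. The upper bound on $Z_\nu$ follows from (\ref{quad:eq}) with $t=\nu$. For the lower bound, drop the first $10p$ terms and take $t=\nu+10p\le11p$.

The upper bound on $W$ follows from $4\sin^2(\pi\xi)(1+\xi^{-2})\le4+4\pi^2<44$. For the lower bound, let $\epsilon=1/(44p)$ and $\Omega=\bigcup_{k\ge1}[k-\epsilon,k+\epsilon]$. By (\ref{quad:eq}),
\[
\int_\Omega\varphi=\int_{-\epsilon}^\epsilon\sum_{k\ge1}\varphi(k+y)\dd y\le22p\epsilon\,\|g\|_{1/2}^2=\tfrac12\|g\|^2_{1/2}.
\]
On $[1/2,\infty)\setminus\Omega$ we have $4\sin^2(\pi\xi)\ge16\epsilon^2$. Thus $\int_{1/2}^\infty4\sin^2(\pi\xi)\varphi\ge\|g\|_{1/2}^2/(242p^2)$. On $(0,1/2]$ we have $4\sin^2(\pi\xi)\ge\xi^2/(1+\xi^2)$. Adding the two ranges ends the proof.
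\end{proof}

Let $G$ be positive definite, $K=G+\overline G$ and $\nu_*=\min(\nu,1-\nu)$. The matrix $P_t$ is a diagonal rescaling of $P$, so $V_U(K\circ P_t)=t^{-2H_1}V_U(K\circ P)$. Lemma~\ref{sample:lem} and (\ref{RF:eq}) give
\begin{equation}
\frac1{242p^2}\le\frac{V_U(F(\nu))}{V_U(K\circ P)}\le6p\,\nu_*^{-1-2H_1},\qquad
\frac1{242p^2}\le\frac{V_U(R)}{V_U(K\circ Q)}\le44 .
\label{VF:eq}
\end{equation}
Since $\log\nu_*$ is integrable, (\ref{compare:eq}) yields
\begin{equation}
|\cI-D(K\circ P)|\le C\log p,\qquad |\cJ-D(K\circ Q)|\le C\log p .
\label{reduce:eq}
\end{equation}

Both $P$ and $Q$ have the form $M=[1/f(H_i+H_j)]$, with $f(t)=t$ and $f(t)=t\psi(t)$ respectively. For distinct exponents, they satisfy
\begin{align}
M_{ij}-\frac{M_{ik}M_{kj}}{M_{kk}}&=\frac{f(H_i-H_k)}{f(H_i+H_k)}\,\frac{f(H_j-H_k)}{f(H_j+H_k)}\,M_{ij},
\label{schur:eq}\\
(M^{-1})_{ij}&=a_ia_jM_{ij},\qquad a_i=\frac{\prod_kf(H_i+H_k)}{\prod_{k\ne i}f(H_i-H_k)} .
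\label{inv:eq}
\end{align}
For $P$, (\ref{schur:eq}) is a direct computation, and (\ref{inv:eq}) is the classical inverse of a Cauchy matrix \cite{Sche59}. The case of $Q$ reduces to that of $P$ through $h_i=\frac2\pi\tan(\pi H_i/2)$, for then $f(H_i\pm H_k)=\cos(\pi H_i/2)\cos(\pi H_k/2)(h_i\pm h_k)$. We also set
\[
\delta'=\log\frac{\sin(\pi(H_1+H_2)/2)}{|\sin(\pi(H_1-H_2)/2)|},
\]
so that $d(P^\flat)=e^{-2\delta}$, $d(Q^\flat)=e^{-2\delta'}$ and $\delta-\log\kappa\le\delta'\le\delta$.

\bigskip
\noindent$(i)$ The integral formulas give $P\le2Q$, hence $Q^{-1}\le2P^{-1}$ for distinct exponents. In (\ref{inv:eq}), the coefficient $a_i$ of $Q$ is $e^{-\Lambda_i}$ times that of $P$. With $E=\diag(e^{-\Lambda_i})$, we thus have
\[
P\le2Q,\qquad EQE\le2P .
\]
These inequalities, and (\ref{schur:eq}), extend to all exponents by continuity. Multiplying entrywise by $K$ gives
\[
\tfrac12V_U(K\circ P)\le V_U(K\circ Q)\le2e^{2\Lambda_1}V_U(K\circ P).
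\]
By (\ref{compare:eq}), $|D(K\circ P)-D(K\circ Q)|\le\Lambda_1+\log2$. The same holds with $\Lambda_2$, since $D$ is symmetric in the indices $1$ and $2$.

Next, let $M$ be $P$ or $Q$, and let $T$ be the diagonal matrix with entries $f(H_i-H_2)/f(H_i+H_2)$. By (\ref{schur:eq}) with $k=2$ we have $TMT\le M$, so $T(K\circ M)T\le K\circ M$. Since $T_{22}=0$, this implies $V_{S'}(K\circ M)\ge T_{11}^2V_S(K\circ M)$. Hence $0\le D(K\circ P)\le\delta$ and $0\le D(K\circ Q)\le\delta'\le\delta$.

Altogether $|D(K\circ P)-D(K\circ Q)|\le B(H)+\log2$, and (\ref{reduce:eq}) proves $(i)$.

\bigskip
From now on the exponents are distinct. Our matrices $G$ will be real, so that $K=2G$ can be replaced by $G$ in (\ref{reduce:eq}). Iterating (\ref{schur:eq}) over $k\in S$ gives
\[
P/S=(\beta\beta^t)\circ P^\flat,\qquad Q/S=(\gamma\gamma^t)\circ Q^\flat ,
\]
where $\beta_i$ and $\gamma_i$, $i=1,2$, are the nonzero products $\prod_{k\in S}f(H_i-H_k)/f(H_i+H_k)$ for the two choices of $f$. The sum $\log|\gamma_i/\beta_i|$ is $\Lambda_i$ without its first two terms, so
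\begin{equation}
|\beta_i/\gamma_i|\le\kappa^2e^{-\Lambda_i}\le\kappa^2e^{-B(H)} .
\label{ratio:eq}
\end{equation}
We need one more elementary bound. Let $u\in\R^2$ have nonzero entries, let $A\ge0$ satisfy $A_{ii}\le\tau u_i^2$, and let $A'$ be positive definite. Then
\begin{equation}
d\big((uu^t+A)\circ A'\big)\le4\tau+d(A').
\label{dd:eq}
\end{equation}
Indeed, $1-d$ is multiplicative under $\circ$, so $d$ is subadditive. Testing $uu^t+A$ on $c=(1,-u_1/u_2)^t$ gives $d(uu^t+A)\le c^tAc/u_1^2\le4\tau$.

Let $\one\in\R^p$ be the vector of ones. We extend vectors of $\R^2$ to $\R^p$ by zeros.

\bigskip
\noindent$(ii)$ We drive all the components by a common noise, and add to the first two a second noise that cancels their partial correlation. Put $N=W/S$ and $L=44\cdot242\,p^2$. Schur complementation is monotone, so Lemma~\ref{sample:lem} gives $(Q/S)/(242p^2)\le N\le44\,(Q/S)$. Consequently,
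\[
d(N)\le Le^{-2\delta'},\qquad N_{ii}/W_{ii}\ge\gamma_i^2/L .
\]
If $Le^{-2\delta'}>3/4$, then $B(H)\le\delta\le\log\kappa+C\log p$, and $G=I_p$ meets the requirements.

Otherwise $|N_{12}|\ge\frac12\sqrt{N_{11}N_{22}}$. Since $0<W_{12}\le\sqrt{W_{11}W_{22}}$, we obtain $|N_{12}|/W_{12}\ge|\gamma_1\gamma_2|/(2L)$. We can therefore choose $u=(\lambda\gamma_1,\pm\lambda\gamma_2)^t$ with
\[
u_1u_2W_{12}=-N_{12},\qquad \lambda^2\ge1/(2L).
\]
Let $G_0=\one\one^t+uu^t$. The matrix $G_0\circ P\ge P$ is positive definite, and
$(G_0\circ P)/S=(uu^t+\beta\beta^t)\circ P^\flat$. By (\ref{ratio:eq}) and (\ref{dd:eq}),
\[
d\big((G_0\circ P)/S\big)\le8L\kappa^4e^{-2B(H)}+e^{-2\delta}\le(8L+1)\kappa^4e^{-2B(H)} .
\]
Thus $D(G_0\circ P)\ge B(H)-2\log\kappa-C\log p$.

To get a nondegenerate model, let $\varepsilon>0$ and $N^\varepsilon=((\one\one^t+\varepsilon I_p)\circ W)/S$, and take
\[
G=\one\one^t+\varepsilon I_p+u^\varepsilon(u^\varepsilon)^t,\qquad
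u^\varepsilon=\big(u_1,\,-N^\varepsilon_{12}/(u_1W_{12})\big)^t .
\]
Then $G$ is real and positive definite, and $((G\circ W)/S)_{12}=0$, so $\cJ=0$. As $\varepsilon\to0$, we have $G\to G_0$ and $D(G\circ P)\to D(G_0\circ P)$. For small $\varepsilon$, (\ref{reduce:eq}) gives the stated bound on $\cI$.

\bigskip
\noindent$(iii)$ This time we add small independent noises to the first two components. Let $u_i=10p^2\beta_i$ and
\[
G'=\one\one^t+\varepsilon I_p,\qquad G=G'+\diag(u_1^2,u_2^2,0,\ldots,0).
\]
At $\varepsilon=0$ we have $(G\circ Q)/S=(\gamma\gamma^t+\diag(u_1^2,u_2^2))\circ Q^\flat$. By (\ref{ratio:eq}) and (\ref{dd:eq}),
\[
d\big((G\circ Q)/S\big)\le400p^4\kappa^4e^{-2B(H)}+e^{-2\delta'}\le401p^4\kappa^4e^{-2B(H)} .
\]
Continuity and (\ref{reduce:eq}) give the stated bound on $\cJ$ for small $\varepsilon>0$.

For small $\varepsilon$ we also have $V_S(G'\circ P)\le2\beta_1^2P_{11}$. Write $\widetilde Z=Z_\nu+Z_{1-\nu}$, so that $F(\nu)=G\circ\widetilde Z$. From the definition of $V_U$,
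\[
V_S(F(\nu))=V_S(G'\circ\widetilde Z)+u_1^2\widetilde Z_{11},\qquad
V_{S'}(F(\nu))\ge u_1^2\widetilde Z_{11}.
\]
Comparing the series with an integral gives $\widetilde Z_{11}\ge\nu_*^{-2H_1}P_{11}$. By (\ref{VF:eq}) applied to $G'$, we have $V_S(G'\circ\widetilde Z)\le24p\,\nu_*^{-1-2H_1}\beta_1^2P_{11}$. Using $\log(1+y)\le\sqrt y$, we conclude that
\[
\cI\le\frac12\int_0^1\log\Big(1+\frac1{4p^3\nu_*}\Big)\dd\nu
\le\frac1{4p^{3/2}}\int_0^1\nu_*^{-1/2}\dd\nu=\frac1{\sqrt2\,p^{3/2}}\le\frac1p .
\]
This completes the proof. \qed

\end{document}
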